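# THE AFFINE TOPOLOGY DETERMINES A SEPARABLE BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Give the set $\Gamma(X)$ of proper, lower semicontinuous, convex functions on a real Banach space $X$ the affine topology of Beer. We prove that if $X$ is separable, then this topological space, with no order or algebraic structure, determines $X$ up to linear isomorphism. So does each of its nonempty open subsets. In particular, $\Gamma(R^n)$ and $\Gamma(R^m)$ are homeomorphic in their affine topologies only when $n=m$.

## INTRODUCTION

The infimum of a convex function does not vary continuously under Mosco convergence. Beer [4] remedied this with the *affine topology* $\tau_A$ on $\Gamma(X)$. It is the weakest topology that makes continuous both $f\to\inf f$ and all the operators $f\to f+g$, where $g$ is continuous and convex. Its definition uses only the linear and topological structure of $X$, so isomorphic Banach spaces give homeomorphic function spaces. We ask the converse question: *can $X$ be recovered from the topological space $\langle\Gamma(X),\tau_A\rangle$?*

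Earlier classification theorems suggest that it cannot. All separable infinite dimensional Banach spaces are homeomorphic [8]. A separable Banach space is not determined by its uniform structure [14], nor, according to a recent preprint [13], by its Lipschitz structure. Passing to convex sets can erase even the dimension: with the Hausdorff metric, the compact convex subsets of $R^n$ form a punctured Hilbert cube for every $n\ge2$ [11] (see [3] for closed convex subsets of Banach spaces).

The closest positive results assume an additional structure. Artstein-Avidan and Milman [1], and in Banach spaces Iusem, Reem and Svaiter [7], showed that every *order* automorphism of $\Gamma(X)$ is an affine change of variable, up to a positive multiple and an added affine function. A homeomorphism need not respect the order anywhere. For example,
$$\Phi f=f-2\inf(f+\|\cdot\|^2)$$
is a $\tau_A$-continuous involution, and $\Phi(f+c)=\Phi f-c$ for each constant $c$.

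We shall prove that the answer is nevertheless affirmative for separable Banach spaces, and that any nonempty open subset of $\Gamma(X)$ suffices (Theorem 4.7). The reason is that $\tau_A$ is one-sided: on the line, the functions $t|x|$, $t>0$, form a copy of the Sorgenfrey line. A category argument turns this one-sidedness into a weak form of monotonicity for every homeomorphism. In finite dimensions we then recover the dimension by counting cells in a hyperplane arrangement. In infinite dimensions we obtain a collineation between quotients of the duals by finite dimensional subspaces, and the finite dimensional theorem shows that these subspaces have equal dimension.

Making one-sided neighborhoods uniform on a large set is a familiar device for the Sorgenfrey line and its powers [5, 6]. Attaching finite supports to a nonlinear homeomorphism is an idea from $C_p$-theory [9, 12]. The fundamental theorem of projective geometry plays the part here that its affine counterpart plays in [1, 7].

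## 2. PRELIMINARIES

Throughout, $X$ and $E$ are real Banach spaces with duals $X'$ and $E'$. We write $f\vee g$ for the pointwise maximum, $R_+$ for $[0,\infty)$, and $f^*$ for the conjugate of $f$. Put
$$D(f)=\{y\in X':f^*(y)<\infty\}.$$
This convex set consists of the slopes of the continuous affine minorants of $f$. We say that $f$ has *finite rank* if $D(f)$ spans a finite dimensional space.

The affine topology is generated by the sets
$$V^-=\{f:\operatorname{epi}f\cap V\ne\varnothing\},\qquad \Omega(y;\alpha)=\{f:f^*(y)<\alpha\},$$
where $V$ is open in $X\times R$, $y\in X'$ and $\alpha\in R$ [4, §2]. All spaces of functions carry this topology unless we say otherwise. Notice that $\{f:y\in D(f)\}$ is open for each $y$. Adding a fixed continuous affine function is a homeomorphism of $\Gamma(X)$ [4, Lemma 3.2].

Let $\mathscr U(X)$ be the family of finite intersections of sets $V^-$. When $X$ is separable we take the sets $V$ from a fixed countable base, so that $\mathscr U(X)$ is countable. If $f\in U\in\mathscr U(X)$, there are a nonempty finite set $J\subset\operatorname{dom}f$ and $\delta>0$ such that
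$$h\in\Gamma(X)\ \text{ and }\ h\le f+\delta\ \text{ on }J\quad\text{imply}\quad h\in U.\tag{2.1}$$
In particular, $U$ contains every member of $\Gamma(X)$ lying below $f$.

A *polyhedral* function is a maximum of finitely many continuous affine functions, called its pieces. For $u$ polyhedral and $U\in\mathscr U(X)$, put
$$[U,u]=\{h\in U:h\ge u\}.$$
We call this set a *basic neighborhood* of $f$ if $f\in U$ and $\inf(f-u)>0$. By the definition of $\tau_A$, the basic neighborhoods form a local base at $f$. Each contains its own $u$, so the polyhedral functions are dense. If $p$ is polyhedral, the sets $[U,p-1/j]$ with $p\in U$ and $j\ge1$ form a local base at $p$. This base is countable when $X$ is separable.

Let $\mathscr P_k(X)$ consist of the polyhedral functions with at most $k$ pieces $y-\alpha$, each satisfying $\|y\|\le k$ and $|\alpha|\le k$. These functions are $k$-Lipschitz. If $X$ is separable, every sequence in $\mathscr P_k(X)$ has a subsequence converging pointwise to a member of $\mathscr P_k(X)$.

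**Lemma 2.1.** *Let $f,f_1,f_2,\ldots\in\Gamma(X)$.*

(a) *If $f_n\ge f$ for all $n$ and $f_n\to f$ pointwise, then $f_n\to f$ in $\tau_A$.*

(b) *If $f_n\to f$ in $\tau_A$, $f_n\ge u_n\in\mathscr P_k(X)$, and $u_n\to u$ pointwise, then $f\ge u$.*

(c) *If $f$ is a supremum of affine functions with slopes in a weak\*-closed convex set $K$, then $D(f)\subset K$.*

*Proof.* (a) Each $\Omega(y;\alpha)$ containing $f$ contains every $f_n$, and (2.1) deals with the sets $V^-$.

(b) Suppose $f(x)<\alpha<u(x)$. There is an open ball $W$ about $x$ on which $u_n>\alpha$ for all large $n$. Then $W\times(-\infty,\alpha)$ meets $\operatorname{epi}f$ but eventually misses $\operatorname{epi}f_n$, a contradiction.

(c) If $y\notin K$, choose $x$ with $\langle y,x\rangle>\beta=\sup_{w\in K}\langle w,x\rangle$. For $x_0\in\operatorname{dom}f$ and $t\ge0$ we have $f(x_0+tx)\le f(x_0)+t\beta$. Hence $f^*(y)=\infty$. $\square$

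(By (a), $(1+1/n)\|\cdot\|$ converges to $\|\cdot\|$. The example following Lemma 2.3 of [4] should be read with $1-1/n$.)

The next lemma describes finite rank in purely topological terms.

**Lemma 2.2.** (a) *If $f\in\Gamma(X)$ has a countable local base, then $f$ has finite rank and $X$ is separable.*

(b) *If $X$ is separable, then $f$ has finite rank if and only if it lies in the closure of a countable set of points having countable local bases.*

*Proof.* We first note that $f$ has finite rank whenever $D(f)$ is covered by countably many finite dimensional subspaces $F_n$. Indeed, $\operatorname{epi}f^*$ is norm complete, so by Baire's theorem some $F_n\times R$ contains a nonempty relatively open part of it. By convexity, $F_n\times R$ contains all of it.

(a) Let $[U_n,u_n]$, $n\ge1$, be a local base of basic neighborhoods of $f$. If $y\in D(f)$, the open set $\{h:y\in D(h)\}$ contains some $u_n$. Thus $D(f)\subset\bigcup D(u_n)$, and $f$ has finite rank.

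Choose $J_n$ for $U_n$ as in (2.1). The function equal to $f$ on $\operatorname{conv}J_n$ and to $\infty$ elsewhere belongs to $[U_n,u_n]$. Hence every open set that meets $\operatorname{dom}f$ meets some $\operatorname{conv}J_n$, and $\operatorname{dom}f$ is separable. But $f$ is invariant under translation by the annihilator of $D(f)$, which has finite codimension in $X$. So $X$ is separable.

(b) If $f\in\operatorname{cl}\{f_n:n\ge1\}$, then $D(f)\subset\bigcup D(f_n)$. Sufficiency therefore follows from (a) and the opening remark.

Conversely, suppose $F=\operatorname{span}D(f)$ is finite dimensional. Let $\Delta$ be a countable dense set in the space of affine functions with slopes in $F$. Let $[U,u]$ be a basic neighborhood of $f$. Each piece of $u$ has its slope in $F$, so it is a convex combination of members of $\Delta$ as close to it as we please. The maximum $v$ of all these members satisfies $v\ge u$, and by (2.1) we can arrange that $v\in U$. Thus $f$ is in the closure of the countable set of polyhedral functions with pieces in $\Delta$. $\square$

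Consequently, if $X$ and $E$ are separable, *a homeomorphism between open subsets of $\Gamma(X)$ and $\Gamma(E)$ preserves finite rank.*

For a finite dimensional subspace $F$ of $X'$, let $F_\perp$ be its annihilator in $X$, and put $\Gamma_F=\{f\in\Gamma(X):D(f)\subset F\}$.

**Lemma 2.3.** *$\Gamma_F$ is homeomorphic to $\Gamma(X/F_\perp)$.*

*Proof.* Let $\pi$ be the quotient map, and identify $(X/F_\perp)'$ with $F$. Each $f$ is the supremum of its affine minorants, so Lemma 2.1(c) shows that $h\to h\circ\pi$ is a bijection of $\Gamma(X/F_\perp)$ onto $\Gamma_F$. Sets of the form $V^-$ correspond because $\pi$ is continuous, open and onto. Sets of the form $\Omega(y;\alpha)$ correspond because $(h\circ\pi)^*$ equals $h^*$ on $F$ and $\infty$ off $F$. $\square$

In §§3 and 4, $\Phi$ is a homeomorphism of a nonempty open set $\mathscr O\subset\Gamma(X)$ onto an open subset of $\Gamma(E)$, and $\Psi$ is its inverse.

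## 3. THE AFFINE TOPOLOGY AND DIMENSION

We first show that $\Phi$ encodes membership in convex hulls by inequalities between polyhedral functions with boundedly many pieces.

**Lemma 3.1.** *Let $X\ne\{0\}$ and $E$ be finite dimensional. There exist a polytope $P\subset X'$, an open ball $W\subset X'$ disjoint from $P$, a dense subset $A$ of $W$, numbers $\eta>0$ and $k$, and functions $q_y,r_y\in\mathscr P_k(E)$ $(y\in A)$ with the following properties. If $y\in A$, $S\subset A$ is finite and nonempty, and $r_S=\max_{s\in S}r_s$, then*

(i) *$y\in\operatorname{conv}S$ implies $r_S\ge q_y$;*

(ii) *$r_S\ge q_y-\eta$ implies $y\in\operatorname{conv}(P\cup S)$.*

*Proof.* Take a polyhedral $p\in\mathscr O$. By Lemma 2.1(c), $P=D(p)$ is a polytope. Let $W_0$ be an open ball disjoint from $P$. By (2.1), for a sufficiently large $c$ all the functions $p_y=p\vee(y-c)$, $y\in W_0$, belong to $\mathscr O$.

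Fix $y\in W_0$. Using the continuity of $\Psi$ and $\Phi$ alternately, and choosing the sets from last to first, we obtain
$$\begin{aligned}\Phi[U_2,p_y]\subset[\tilde U_2,r_y]&\subset\Phi[U_1,p_y-\varepsilon]\subset[\tilde U_1,q_y]\\&\subset[\tilde U_1,q_y-\eta]\subset\Phi\{f\in\mathscr O:y\in D(f)\}.\end{aligned}\tag{3.1}$$
Here $p_y\in U_1\cap U_2$, the sets to which $\Phi$ is applied lie in $\mathscr O$, and the three sets with tildes are basic neighborhoods of $\Phi p_y$. We take $\varepsilon,\eta$ to be positive rationals, and $k$ to be an integer with $q_y,r_y\in\mathscr P_k(E)$.

There are only countably many possibilities for $(U_1,U_2,\tilde U_1,\tilde U_2,\varepsilon,\eta,k)$. By Baire's theorem, one of them serves for all $y$ in a dense subset $A$ of an open ball $W\subset W_0$. Shrink $W$ about a point of $A$, and replace $A$ by $A\cap W$. By (2.1) we may then assume that $p_S=\max_{s\in S}p_s$ belongs to $U_2$ for each nonempty finite $S\subset A$.

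Applying (3.1) at each $s\in S$ gives $\Phi p_S\in\tilde U_1\cap\tilde U_2$ and $\Phi p_S\ge r_S$. If $r_S\ge q_y-\eta$, the last inclusion in (3.1) yields $y\in D(p_S)=\operatorname{conv}(P\cup S)$. This is (ii).

Since $r_S\le\Phi p_S$, we also have $r_S\in[\tilde U_2,r_s]$ for each $s\in S$. So $r_S=\Phi f$, where $f\in U_1$ and $f\ge p_S-\varepsilon$. If $y\in\operatorname{conv}S$, then $f\ge p_y-\varepsilon$, and (3.1) gives $r_S\ge q_y$. This is (i). $\square$

**Theorem 3.2.** *Let $X$ and $E$ be finite dimensional. If a nonempty open subset of $\Gamma(X)$ is homeomorphic to an open subset of $\Gamma(E)$, then $\dim X=\dim E$.*

*Proof.* Write $n=\dim X$ and $m=\dim E$. By symmetry it suffices to prove $n\le m$, and we may assume $n\ge1$. We use the notation of Lemma 3.1.

Take a hyperplane through the center of $W$ with $P$ strictly on one side. Choose affinely independent points $w_1,\ldots,w_n\in W$ on it, and a vector $\nu$ pointing to the other side. If $\delta>0$ is small and $t\in[0,\delta]^n$, the points $w_i+t_i\nu$ lie in $W$ and span the boundary of an open half space $H_t\supset P$. Moreover, $w_i+\lambda\nu\in H_t$ exactly when $\lambda<t_i$.

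Fix a positive integer $N$, and consider the $n(N+1)$ points $w_i+(j\delta/N)\nu$, $0\le j\le N$. Let each $t_i$ run through the values $(j+\frac12)\delta/N$, $0\le j<N$. The resulting $N^n$ half spaces cut out distinct subsets of these points, and none of the points lies on their boundaries. Both facts survive a small perturbation of the points. We thus obtain a set $Z\subset A$ of $n(N+1)$ points with the same properties.

We claim that for each of these half spaces $H$ and each $M>0$, there is $(e,\alpha)\in E\times R$ with
$$\|e\|>M\quad\text{and}\quad\{s\in Z:r_s(e)\le\alpha\}=Z\cap H.\tag{3.2}$$

Write $H=\{\theta<\gamma\}$ with $\theta$ linear. Since the boundary of $H$ meets $W$, there is a sequence in $A$ along which $\theta$ increases strictly while staying between $\gamma$ and $\min\theta(Z\setminus H)$. The corresponding functions $q$ have a subsequence converging uniformly on bounded sets. Hence there are $s_0,y\in A$ such that
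$$\gamma<\theta(s_0)<\theta(y)<\min\theta(Z\setminus H),$$
and $|q_y(e)-q_{s_0}(e)|<\eta$ whenever $\|e\|\le M$.

For each $s\in Z\setminus H$, prolong the segment from $s$ to $y$ slightly beyond $y$. The new endpoint lies in the open set $W\cap\{\theta<\theta(y)\}$, so it is a convex combination of points of $A$ in that set. We can therefore choose a finite set $S\subset A\cap\{\theta<\theta(y)\}$, containing $s_0$ and $Z\cap H$, such that
$$y\in\operatorname{conv}(S\cup\{s\})\quad\text{for all }s\in Z\setminus H.$$

As $\theta<\theta(y)$ on $P\cup S$, property (ii) supplies $e\in E$ with
$$\alpha:=r_S(e)<q_y(e)-\eta.$$
If $s\in Z\cap H$, then $r_s(e)\le\alpha$. If $s\in Z\setminus H$, then $r_S\vee r_s\ge q_y$ by (i), so $r_s(e)>\alpha$. Finally, (i) gives $q_{s_0}(e)\le r_{s_0}(e)<q_y(e)-\eta$, so $\|e\|>M$. This proves the claim. If $m=0$, it is already a contradiction.

The set on the left of the equality in (3.2) is determined by which of at most $K=kn(N+1)$ affine inequalities hold at $(e,\alpha)$. These inequalities partition $E\times R\cong R^{m+1}$ into finitely many convex cells. By the claim, at least $N^n$ of the cells are unbounded. All of these meet the boundary of one sufficiently large cube.

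Each of the $2(m+1)$ facets of the cube has dimension $m$. By the usual count for hyperplane arrangements [10, §6.1], a facet meets at most $c_mK^m$ cells, where $c_m$ depends only on $m$. Therefore
$$N^n\le 2(m+1)\,c_m\,(kn(N+1))^m$$
for every $N$, and $n\le m$. $\square$

## 4. THE AFFINE TOPOLOGY AND LINEAR STRUCTURE

Until Theorem 4.7, $X$ and $E$ are separable and infinite dimensional. Let $\mathscr N\subset\mathscr O$ be open, and let $u$ and $q$ be polyhedral functions on $X$ and $E$, respectively. We say that

- *$u$ forces $q$* on $\mathscr N$ if $f\in\mathscr N$ and $f\ge u$ imply $\Phi f\ge q$;
- *$q$ forces $u$* on $\mathscr N$ if $f\in\mathscr N$ and $\Phi f\ge q$ imply $f\ge u$.

Both relations persist when $\mathscr N$ is made smaller.

**Lemma 4.1.** *Suppose $u_n\in\mathscr P_k(X)$ and $q_n\in\mathscr P_k(E)$ converge pointwise to $u$ and $q$. If $u_n$ forces $q_n$ on $\mathscr N$ for all $n$, then $u$ forces $q$ on $\mathscr N$. The same holds for forcing in the opposite direction.*

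*Proof.* Let $f\in\mathscr N$ and $f\ge u$. By Lemma 2.1(a), $f\vee u_n\to f$. So eventually $f\vee u_n\in\mathscr N$ and $\Phi(f\vee u_n)\ge q_n$. Lemma 2.1(b) gives $\Phi f\ge q$. For the opposite direction, apply this to $\Psi$. $\square$

**Lemma 4.2.** *There exist a nonempty open set $\mathscr N\subset\mathscr O$, an open ball $W\subset X'$, a point $y_0\in W$, and numbers $c$ and $k$ such that*

(i) *$f^*(y_0)<c$ for all $f\in\mathscr N$;*

(ii) *for each $y\in W$ there is $q_y\in\mathscr P_k(E)$ such that, on $\mathscr N$, $y-c$ forces $q_y$ and $q_y$ forces $y-c-1$.*

*Proof.* Take a polyhedral $p\in\mathscr O$, and take $b$ so large that $p_y=p\vee(y-b)\in\mathscr O$ whenever $\|y\|<1$. For each such $y$, choose first a basic neighborhood $[\tilde U,q_y]$ of $\Phi p_y$, and then a basic neighborhood $[U,p_y-\varepsilon]\subset\mathscr O$ of $p_y$ with $\varepsilon$ rational, so that
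$$\Phi[U,p_y-\varepsilon]\subset[\tilde U,q_y]\subset\Phi\{f\in\mathscr O:f\ge y-b-1\}.$$
Choose an integer $k$ with $q_y\in\mathscr P_k(E)$. By Baire's theorem in $X'$, one quadruple $(U,\tilde U,\varepsilon,k)$ serves for all $y$ in a dense subset $A$ of an open ball $W$. Fix $y_0\in A$, and put
$$c=b+\varepsilon,\qquad\mathscr N=\{f\in U:\inf(f-p_{y_0})>-\varepsilon\}.$$
Then $\mathscr N$ is an open subset of $\mathscr O$ containing $p_{y_0}$, (i) holds, and $\Phi\mathscr N\subset\tilde U$.

Let $y\in A$ and $f\in\mathscr N$. If $f\ge y-c$, then $f\in[U,p_y-\varepsilon]$, so $\Phi f\ge q_y$. If $\Phi f\ge q_y$, then $\Phi f\in[\tilde U,q_y]$, so $f\ge y-c-1$. This proves (ii) for $y\in A$. Lemma 4.1 and the sequential compactness of $\mathscr P_k(E)$ extend it to all of $W$. $\square$

We now make the situation symmetric. Apply Lemma 4.2 to $\Phi$, and then to the restriction of $\Psi$ to $\Phi\mathscr N$. This gives a smaller $\mathscr N$ on which both conclusions hold. Let $\tilde W$, $z_0$ and $d$ be the counterparts of $W$, $y_0$ and $c$.

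Fix a polyhedral $f_0\in\mathscr N$ and put $g_0=\Phi f_0$. Both have finite rank. Moving $y_0$ slightly along a segment, we can place it in the relative interior of $D(f_0)$ while keeping $y_0\in W$ and $f_0^*(y_0)<c$. Do the same for $z_0$ and $g_0$. After the homeomorphisms $f\to f-y_0+c$ and $g\to g-z_0+d$, and an increase of $k$, we may assume that $y_0$, $z_0$, $c$ and $d$ are all zero.

When $0\in D(f)$, let $C(f)$ be the convex cone $R_+D(f)$. By our choice of origins,
$$F_0=C(f_0)\quad\text{and}\quad G_0=C(g_0)$$
are finite dimensional subspaces. Each is generated as a cone by finitely many vectors, and $y\in C(f)$ is an open condition on $f$. Since $\inf f_0$ and $\inf g_0$ are positive, we can shrink $\mathscr N$ about $f_0$ so that, for some $\eta>0$ and all $f\in\mathscr N$,
$$f\ge\eta,\qquad\Phi f\ge\eta,\qquad C(f)\supset F_0,\qquad C(\Phi f)\supset G_0.\tag{4.1}$$
Taking convex combinations of the constant $\eta$ with an affine minorant, we see that for $f\in\mathscr N$,
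$$y\in C(f)\quad\text{if and only if}\quad f\ge ty\ \text{ for all small }t>0.\tag{4.2}$$
The same holds for $\Phi f$.

Choose basic neighborhoods $[U,u]\subset\mathscr N$ of $f_0$ and $[\tilde U,v]\subset\Phi\mathscr N$ of $g_0$. By Lemma 2.1(a), for small $\rho>0$ the functions $f_1=f_0\vee\rho\|\cdot\|$ and $g_1=g_0\vee\rho\|\cdot\|$ satisfy
$$f_1,\Psi g_1\in[U,u],\qquad g_1,\Phi f_1\in[\tilde U,v].$$
Fix such a $\rho$, small enough that the closed balls $B\subset X'$ and $\tilde B\subset E'$ of radius $\rho$ about the origin lie in $W$ and $\tilde W$. For $y_1,\ldots,y_l\in B$, (2.1) and Lemma 2.1(c) give
$$f_0\vee y_1\vee\cdots\vee y_l\in\mathscr N,\qquad C(f_0\vee y_1\vee\cdots\vee y_l)=F_0+\textstyle\sum R_+y_i.\tag{4.3}$$
The analogous statement holds for $g_0$ and $\tilde B$.

From now on, forcing refers to this $\mathscr N$. Each $y\in B$ forces $q_y$, which in turn forces $y-1$. All these arrangements are symmetric in $X$ and $E$.

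**Lemma 4.3.** *For each finite dimensional subspace $G$ of $E'$ there is a finite dimensional subspace $F$ of $X'$ such that every $y\in B\setminus F$ forces some $z\in\tilde B\setminus G$. The same holds with $X$ and $E$ interchanged.*

*Proof.* Let $S$ be the set of $y\in B$ for which all pieces of $q_y$ have slopes in $G$. Put $g=v\vee\sup_{y\in S}q_y$. Since $f_1\ge y$ for all $y\in B$, we have $v\le g\le\Phi f_1$. Hence $g\in[\tilde U,v]\subset\Phi\mathscr N$. By Lemma 2.1(c), $g$ has finite rank, so $F=\operatorname{span}D(\Psi g)$ is finite dimensional. For $y\in S$ we have $\Psi g\ge y-1$, and therefore $S\subset F$.

If $y\in B\setminus F$, then $q_y$ has a piece $w-\beta$ with $w\notin G$, $\|w\|\le k$ and $|\beta|\le k$. Choose $t\in(0,1)$ with $tk\le\min\{\rho,(1-t)\eta\}$. Whenever $f\in\mathscr N$ and $f\ge y$,
$$\Phi f\ge(1-t)\eta+t(w-\beta)\ge tw.$$
So $z=tw$ will do. $\square$

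**Definition.** Vectors $y\in X'$ and $z\in E'$ are *partners*, written $y\sim z$, provided that for every $f\in\mathscr N$,
$$y\in C(f)\quad\text{if and only if}\quad z\in C(\Phi f).$$

This relation is unaffected by multiplying either vector by a positive number, or by adding to $y$ and $z$ members of $F_0$ and $G_0$, respectively.

**Lemma 4.4.** *There are finite dimensional subspaces $F_1\supset F_0$ of $X'$ and $G_1\supset G_0$ of $E'$ such that each $y\notin F_1$ and each $z\notin G_1$ has a partner.*

*Proof.* By symmetry it suffices to find $G_1$. By Lemma 4.3 there is a finite dimensional $K\supset F_0$ such that each member of $B\setminus K$ forces a member of $\tilde B\setminus G_0$. By the same lemma there is a finite dimensional $G_1\supset G_0$ such that each member of $\tilde B\setminus G_1$ forces a member of $B\setminus K$. Let $z\in\tilde B\setminus G_1$ force $y\in B\setminus K$. We show that $y\sim z$.

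Suppose $f\in\mathscr N$ and $y\in C(f)$. By (4.2), $f\ge ty$ for some $t\in(0,1)$. The function $\Psi(g_0\vee z)$ majorizes $y$ and $0$, so it also majorizes $ty$. Now $ty$ forces some $w\notin G_0$, and therefore
$$g_0\vee z\ge w\quad\text{and}\quad\Phi f\ge w.$$
By (4.3), $w\in G_0+R_+z$. As $w\notin G_0$, it follows that $z\in G_0+R_+w\subset C(\Phi f)$.

Conversely, suppose $f\in\mathscr N$ and $z\in C(\Phi f)$. By the preceding paragraph, $z\in C(\Phi(f_0\vee y))$ as well. So for some $t\in(0,1)$, both $\Phi f$ and $\Phi(f_0\vee y)$ majorize $tz$. Now $tz$ forces some $s\notin F_0$, and therefore
$$f_0\vee y\ge s\quad\text{and}\quad f\ge s.$$
As before, $y\in F_0+R_+s\subset C(f)$. $\square$

In what follows, bars denote cosets.

**Lemma 4.5.** *There are finite dimensional subspaces $F\subset X'$ and $G\subset E'$ and a linear bijection $T:X'/F\to E'/G$ such that*

(i) *every vector outside $F$ or $G$ has a partner, and if $y\sim z$, then $R\bar z=R\,T\bar y$;*

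(ii) *$\dim F=\dim G$.*

*Proof.* If $y\sim z$ and $y_i\sim z_i$ for $1\le i\le l$, where $l\ge0$, then
$$y\in F_0+\textstyle\sum R_+y_i\quad\text{if and only if}\quad z\in G_0+\sum R_+z_i.\tag{4.4}$$
To see this, scale the $z_i$ into $\tilde B$ and put $g=g_0\vee z_1\vee\cdots\vee z_l$. The cone $C(\Psi g)$ contains $F_0$ and every $y_i$. So the left side of (4.4) implies $z\in C(g)$, which is the right side. The converse is symmetric.

Call a pair $y\sim z$ *regular* if $y\notin F_1$ and $z\notin G_1$. By (4.3) there is $g\in\Phi\mathscr N$ with $C(g)=G_1$. Any $y$ with a partner in $G_1$ lies in $C(\Psi g)$, and $\Psi g$ has finite rank. Hence every $y$ outside some finite dimensional $F_2\supset F_1$ belongs to a regular pair. Likewise, so does every $z$ outside some finite dimensional $G_2\supset G_1$.

We claim that $-y\sim-z$ for each regular pair. Let $z'$ be a partner of $-y$. For small $t>0$, the vector $z+tz'$ lies outside $G_1$ and so has a partner. By (4.4), this partner lies in
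$$F_0+Ry=(F_0+R_+y)\cup(F_0-R_+y).$$
By (4.4) again, $z+tz'$ lies in $G_0+R_+z$ or in $G_0+R_+z'$. In either case $z$ and $z'$ are linearly dependent modulo $G_0$. On the other hand, $z\notin G_0$, and $z'\notin G_0+R_+z$ because $-y\notin F_0+R_+y$. So $z'$ is a negative multiple of $z$ modulo $G_0$, and the claim follows.

The complement of a proper subspace spans the whole space. We can therefore choose finitely many regular pairs $a_i\sim b_i$ such that
$$F=F_0+\operatorname{span}\{a_i\}\supset F_2,\qquad G=G_0+\operatorname{span}\{b_i\}\supset G_2.$$
Applying (4.4) with the pairs $\pm a_i\sim\pm b_i$, we see that for partners $y\sim z$, $y\in F$ if and only if $z\in G$. Every pair outside $F$ and $G$ is regular. So for such pairs, the claim and (4.4) give
$$\bar y\in\operatorname{span}\{\bar y_1,\ldots,\bar y_l\}\quad\text{if and only if}\quad\bar z\in\operatorname{span}\{\bar z_1,\ldots,\bar z_l\}.$$

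The case $l=1$ shows that $R\bar y\to R\bar z$ is a well-defined bijection between the projective spaces of $X'/F$ and $E'/G$. The case $l=2$ shows that it preserves collinearity in both directions. By the fundamental theorem of projective geometry [2, Chapter III], such a bijection, for real vector spaces of finite or infinite dimension at least three, is induced by a linear bijection $T$. This proves (i).

For $f\in\mathscr N$, we have $C(f)\supset F$ exactly when all $\pm a_i$ lie in $C(f)$, that is, exactly when $C(\Phi f)\supset G$. Also, $C(f)\subset F$ if and only if $C(\Phi f)\subset G$, since each vector outside one subspace has a partner outside the other. Thus $\Phi$ maps
$$\{f\in\mathscr N:C(f)=F\}\quad\text{onto}\quad\{g\in\Phi\mathscr N:C(g)=G\}.$$
The first set is nonempty by (4.3). It is open in $\Gamma_F$, being defined within $\mathscr N\cap\Gamma_F$ by the finitely many conditions $\pm a_i\in C(f)$. Similarly, the second is open in $\Gamma_G$. Lemma 2.3 and Theorem 3.2 now give (ii). $\square$

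We identify $X'/F$ and $E'/G$ with the duals of $F_\perp$ and $G_\perp$.

**Lemma 4.6.** *$T$ is the adjoint of an isomorphism of $G_\perp$ onto $F_\perp$.*

*Proof.* Compactness will refer to the weak\* topologies. The set $B\times\tilde B$ is compact and metrizable, and by Lemma 4.1 the pairs $(y,z)$ in which $y$ forces $z$ form a closed subset. Hence
$$Q=\{(y,z)\in(B\setminus F)\times(\tilde B\setminus G):y\text{ forces }z\}$$
is $\sigma$-compact. If $(y,z)\in Q$, then $z\in C(\Phi(f_0\vee y))$, so any partner of $z$ lies in $F_0+R_+y$. By Lemma 4.5, $\bar z$ is a nonzero multiple of $T\bar y$.

Consider the $\sigma$-compact set
$$\Sigma=\{(s\bar y,t\bar z):(y,z)\in Q,\ s\ne0,\ t\ne0\}.$$
If $(\xi,\zeta)\in\Sigma$, then $\zeta\in R\,T\xi$. By Lemma 4.3, there is a finite dimensional subspace $K\ne\{0\}$ of $X'/F$ such that $(\xi,T\xi)\in\Sigma$ for all $\xi\notin K$. Fix a nonzero $\xi_0\in K$. For $\xi\notin K$, the vectors $T\xi$ and $T\xi_0$ are independent. It follows that
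$$\{(\xi,T\xi):\xi\notin K\}=\{(\xi,\zeta)\in\Sigma:\xi\notin K,\ (\xi+\xi_0,\zeta+T\xi_0)\in\Sigma\}.$$

The right side is an intersection of three $\sigma$-compact sets, so it is a countable union of compact sets. Their projections to $X'/F$ are norm closed and cover the complement of $K$. By Baire's theorem, one of them contains a closed ball. The restriction of $T$ to this ball has compact graph, so it is weak\*-continuous. By linearity, $T$ is weak\*-continuous on every ball, and in particular it is bounded.

By the Krein–Šmulian theorem, a linear functional on the dual of a Banach space is weak\*-continuous if its restriction to the unit ball is. So for each $e\in G_\perp$, the functional $\xi\to\langle T\xi,e\rangle$ is represented by an element $Se$ of $F_\perp$. The operator $S$ is bounded and its adjoint is the bijection $T$. Hence $S$ is an isomorphism onto $F_\perp$. $\square$

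**Theorem 4.7.** *Let $X$ and $E$ be real Banach spaces, with $X$ separable. The following are equivalent:*

(1) *$X$ and $E$ are linearly isomorphic as Banach spaces;*

(2) *$\langle\Gamma(X),\tau_A\rangle$ and $\langle\Gamma(E),\tau_A\rangle$ are homeomorphic;*

(3) *some nonempty open subset of $\langle\Gamma(X),\tau_A\rangle$ is homeomorphic to an open subset of $\langle\Gamma(E),\tau_A\rangle$.*

*Proof.* $(1)\Rightarrow(2)$. If $S:E\to X$ is an isomorphism, then $f\to f\circ S$ is a bijection that matches the defining subbases.

$(2)\Rightarrow(3)$. This is trivial.

$(3)\Rightarrow(1)$. The open subset of $\Gamma(X)$ contains a polyhedral function. Its image has a countable local base, so $E$ is separable by Lemma 2.2. The homeomorphism therefore preserves finite rank.

By (2.1), every nonempty open set of functions contains a function with compact domain, and the conjugate of such a function is finite everywhere. So the open set consists of functions of finite rank exactly when the underlying space is finite dimensional. Thus $X$ and $E$ are both finite dimensional or both infinite dimensional.

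In the first case Theorem 3.2 applies. In the second, Lemmas 4.5 and 4.6 give
$$X\cong F_\perp\oplus R^{\dim F}\cong G_\perp\oplus R^{\dim G}\cong E.\qquad\square$$

For reflexive $X$, the conjugate affine topology $\sigma_A$ on $\Gamma(X)$ is the topology of Mosco plus pointwise convergence, and conjugation is a homeomorphism of $\langle\Gamma(X'),\tau_A\rangle$ onto $\langle\Gamma(X),\sigma_A\rangle$ [4, Theorems 4.2–4.4]. Applying Theorem 4.7 to the duals, we obtain

**Corollary 4.8.** *Separable reflexive Banach spaces $X$ and $E$ are isomorphic if and only if $\langle\Gamma(X),\sigma_A\rangle$ and $\langle\Gamma(E),\sigma_A\rangle$ are homeomorphic.*

**Example.** The implication $(3)\Rightarrow(1)$ fails for the linear topology $\tau_L$ on closed convex sets, on which $\tau_A$ was modeled [4, §2]. In $R^n$ the nonempty compact convex sets form a $\tau_L$-open family, on which $\tau_L$ is the Hausdorff metric topology. By [11], these families are homeomorphic to one another for all $n\ge2$.

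Separability was used to recognize finite rank, to keep the choices in the category arguments countable, and to metrize the dual balls. We do not know whether Theorem 4.7 holds when both spaces are nonseparable.
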